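# Can Any Data Order be Better than Single-Shuffle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie conjectured that shuffling once beats reshuffling, which in turn beats with-replacement sampling and gradient descent. Their first inequality is now known to fail for the plain SGD update. We prove that the ranking is true of the data orders themselves. Consider least squares with Gaussian data of arbitrary unknown covariance, or with any fixed data set whose rows have been randomly rotated. Every first-order method run in any order, even an adaptive one, can be emulated under single-shuffle with the same number of visits to the data. The emulation is exact: the iterates have the same joint law with the objective, for every dimension, condition number and number of epochs. Reshuffling likewise emulates with-replacement and full-batch methods, and with twice as many epochs it emulates every order. The price is extra gradient evaluations per visit. We also prove an asymptotic version for nonquadratic losses and shuffling of individual samples.

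## 1 Introduction

Training a model usually means minimizing an average $F=\frac1n\sum_i f_i$ whose components are read a few at a time. Three orders are common. *With-replacement sampling* (SGD) draws every batch independently, *random reshuffling* (RS) draws a new permutation for each epoch, and *single-shuffle* (SS) draws one permutation and repeats it. More elaborate orders reverse alternate epochs [14] or adapt to the observed gradients [9].

In 2021, Yun, Sra and Jadbabaie [18] observed in Gaussian linear regression that SS, the simplest order to implement, was also the fastest. Extending a conjecture of Recht and Ré [15], they proposed that well-conditioned positive definite matrices $A_i$, with products $P_\sigma=\prod_i A_{\sigma(i)}$, satisfy
$$\|\mathbb E_\sigma [P_\sigma^K]\|\le\|\mathbb E_\sigma [P_\sigma]\|^K\le\Big\|\tfrac1n\sum\nolimits_iA_i\Big\|^{nK}.\tag{1}$$
Peng [13] proved the second inequality near the identity and refuted the first. The worst-case rates of plain SGD on noisy quadratics also favor reshuffling [17].

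Two facts suggest that this does not settle the underlying question.

- The negative results fix the update rule. They do not say whether SS is a worse way to read the data, or whether plain SGD merely uses it badly.
- There is positive evidence for particular algorithms. De Sa et al. [8] computed the limiting error of constant-step SGD on square isotropic Gaussian systems and found SS better than with-replacement sampling. Rossetti et al. [16] analyzed message passing with partial updates in a spiked matrix model, and round-robin updates were the most efficient in their numerical comparison.

**Our contributions & paper organization.** We compare orders by everything that can be computed with them, in the spirit of Blackwell's comparison of experiments [3]. For least squares with rotation-invariant data, we prove the following.

> *Whatever can be done in any data order can be done after shuffling once, and whatever can be done with replacement can be done with reshuffling.*

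The statement is exact at every finite size. It needs no isotropy, no prior on the solution, no step-size condition and no particular measure of error.

Section 2 defines the model. Section 3 states the ordering (Theorem 1) and discusses its scope. Section 4 gives the general criterion behind it (Theorem 2) and extends that criterion to nonquadratic losses (Theorem 3). Section 5 gives the proofs, with technical lemmas deferred to the appendix.

## 2 Background and motivation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathcal S_n$ for its permutations, $\|\cdot\|$ for the Euclidean or spectral norm, and $P_E$ for the orthogonal projection onto $E$. A subspace is identified with any matrix whose columns span it. For $M=A^TA$ and a subspace $V$, let
$$M[V]:=A^TP_{AV}A=(MV)(V^TMV)^{+}(MV)^T.$$
This matrix can be computed from $MV$, and $M[V]v=Mv$ for $v\in V$.

### 2.1 Methods, orders and emulation

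Let $f_i(z)=\frac12\|X_iz-y_i\|^2$ with $X_i\in\mathbb R^{B\times d}$, so that each component holds $B$ samples. Put $D_i=[X_i,-y_i]$ and $M_i=D_i^TD_i$. Let $D$ be the stack of the $D_i$. The matrix $H=D^TD=\sum_iM_i$ encodes $F$. For $v=(z,1)$,
$$M_iv=\big(\nabla f_i(z),\ 2f_i(z)-z^T\nabla f_i(z)\big),$$
so a value and a gradient amount to one product with $M_i$. We assume:

**(R)** $OD$ has the same law as $D$ for every orthogonal $O\in\mathbb R^{nB\times nB}$.

This holds when the samples $(x,y)$ are i.i.d. centered Gaussian vectors, with any covariance, regression vector and noise level. It also holds for any fixed data set after left multiplication by a Haar orthogonal matrix, which leaves $F$ unchanged.

A *method* has a random seed $\rho$, independent of $D$, and works in rounds $t=1,\dots,T$. In round $t$ it proposes at most $w$ new points and names a batch $S_t\subseteq[n]$. Each $i\in S_t$ is *visited*: it reports $f_i$ and $\nabla f_i$ at all points proposed so far. The choices are arbitrary measurable functions of the seed and earlier reports. The seed, points, batches and reports form the *transcript*. Plain SGD, momentum, Adam, SVRG, SAGA and quasi-Newton schemes are all methods.

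An order is *oblivious* if its batches depend only on the seed. Fix a batch size $b$ dividing $n$. For SS, RS and SGD, an epoch consists of $n/b$ rounds. SS and RS cut their permutations into consecutive batches, and SGD uses independent uniform $b$-subsets. The order GD has one round per epoch, with $S_t=[n]$.

A method $\mathcal B$ *emulates* a method $\mathcal A$ if, for every data law satisfying (R), it computes a transcript of $\mathcal A$ whose joint law with $F$ is the true one. The same $\mathcal B$ must work for all these laws.

### 2.2 Motivation: Gaussian components can trade parts

Take $n=2$ and Gaussian samples. Suppose $\mathcal A$ visits component 1 twice, first at $v_1$ and then at a point $v_2$ that depends on the answer. The cyclic order offers component 1 and then component 2, so it cannot learn $M_1v_2$. However, write
$$M_i=\frac{(M_iv_1)(M_iv_1)^T}{v_1^TM_iv_1}+M_i'.$$
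By Bartlett's decomposition [1], the four summands are independent and $M_1',M_2'$ have the same law. Exchanging $M_1'$ and $M_2'$ preserves the law of the data, the first answer and $F$. For the exchanged data, the second answer involves only $M_1v_1$ and $M_2'v_2$, and the cyclic order supplies both.

This property of Wishart matrices underlies the query lower bound of Braverman et al. [5]. The closest simulation result we know is that of Chewi et al. [7], who simulate adaptive queries to one rotation-invariant matrix by a block Krylov method. Here we exchange pieces between several matrices, which changes the order in which they must be read.

## 3 New theorem: SS-RS-GD inequalities for data orders

Let $\mathcal P$ be any family of laws satisfying (R), and let $\mathcal E(P,F,\hat z)\ge0$ be any error criterion, such as training loss or test risk. Define
$$\mathcal R_\bullet(K)=\inf_{\mathcal A}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E(P,F,\hat z_{\mathcal A}),$$
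where the infimum is over $K$-epoch methods with order $\bullet$. For $\bullet=\mathrm{any}$, we allow $Kn/b$ rounds with adaptively chosen batches of size at most $b$.

**Theorem 1.** *Fix any $n,B,d,w,K\ge1$ and any $b$ dividing $n$.*

*(a) Every $K$-epoch method with batches of size at most $b$, adaptive or not, is emulated by a $K$-epoch SS method.*

*(b) Every $K$-epoch SGD or GD method is emulated by a $K$-epoch RS method.*

*(c) Every method in (a) is emulated by a $(2K-1)$-epoch RS method.*

*Consequently,*
$$\mathcal R_{\rm RS}(2K-1)\le\mathcal R_{\rm any}(K)=\mathcal R_{\rm SS}(K)\le\mathcal R_{\rm RS}(K)\le\min\{\mathcal R_{\rm SGD}(K),\mathcal R_{\rm GD}(K)\}.\tag{2}$$

**Guarantees transfer without loss.** Under (R), any error bound proved with independent sampling holds for an SS method with the same constants. Any lower bound proved for all cyclic methods holds for all adaptive orders. Greedy selection and importance sampling therefore save no visits over SS, and less than a factor of two over RS.

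**What does emulation cost?** The resource counted in (2) is visits to the data, as in out-of-core or federated training. The SS emulator evaluates a visited component at the at most $wn/b$ points proposed since its last visit. It stores at most $wnT$ vectors in addition to those used by $\mathcal A$, independently of $B$ and $d$. We do not claim (2) at equal numbers of gradient evaluations. Also, GD takes $K$ steps here, whereas it takes $nK$ steps in (1).

**What if components are small?** Once $B$ generic points have been proposed, a visit reveals a whole component. Theorem 1 is therefore most informative when $B$ and $d$ exceed $wT$. Theorem 3 and Corollary 4 treat individual samples, with an emulator that does not store the data set.

**Does this contradict Peng's counterexample?** No. The emulator changes the update rule, so (2) does not imply the first inequality in (1).

**Can the emulations be reversed?** Not in general. Appendix A shows that, in the same number of rounds, RS cannot emulate SS and SGD cannot emulate RS, however large the fixed value of $w$. We do not know whether the factor two in (c) is optimal.

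## 4 Emulation from coverage

The *coverage* of an order is the number of distinct components it visits in each time window:
$$N(s,t)=|S_s\cup\dots\cup S_t|,\qquad 1\le s\le t\le T.$$
Primed quantities refer to the order being emulated. Our criterion is
$$N'(s,t)\le N(s,t)\quad\text{for all }s\le t.\tag{3}$$

### 4.1 Exact emulation for least squares

**Theorem 2.** *Let $\mathcal A$ be a method with possibly adaptive batches $S'_t$. Let $(S_t)$ be an order determined by the seed. If (3) always holds, then a method with order $(S_t)$ emulates $\mathcal A$.*

### 4.2 Asymptotic emulation for nonquadratic losses

Now let each component be one sample, and let $n\to\infty$ with $T,k,\Lambda$ fixed and $d\le\Lambda n$. The $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\Lambda$. Each $y_i$ is drawn independently from a fixed conditional law given $\Theta^Tx_i$, where $\Theta\in\mathbb R^{d\times k}$ and $\Theta^T\Sigma\Theta=I$.

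Fix deterministic batches with $|S'_t|\ge n/\Lambda$, and call $a(i)=\{t:i\in S'_t\}$ the *history* of sample $i$. We consider mini-batch analogues of the general first-order methods of [6]:
$$z_t=Z_t(g_1,\dots,g_{t-1}),\qquad g_t=\frac1n\sum_{i\in S'_t}\psi_{a(i),t}(y_i,x_i^Tz_1,\dots,x_i^Tz_t)\,x_i.\tag{4}$$
The maps $Z_t$ are $\Lambda$-Lipschitz, satisfy $\|Z_t(0)\|\le\Lambda$, and may depend on $n$. The functions $\psi_{a,t}$ are fixed, are $\Lambda$-Lipschitz in their last $t$ arguments, and satisfy $\mathbb E\,\psi_{a,t}(y,0)^2<\infty$. This covers logistic and smooth nonconvex losses, with momentum, variance reduction or proximal steps.

**Theorem 3.** *Let $(S_t)$ satisfy (3), and let $\varepsilon>0$. There is an algorithm with the following properties.*

- *It reads only $S_t$ in round $t$, and it does not know $\Sigma$, $\Theta$ or the label law.*
- *It stores $O(1)$ numbers per sample and $O(\log n)$ vectors in $\mathbb R^d$.*
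- *Its iterates $\tilde z_t$ can be coupled with (4) so that $\Pr(\max_{t\le T+1}\|\tilde z_t-z_t\|>\varepsilon)\to0$.*

The coupled runs use separate copies of the data. Thus the theorem matches the law of the iterates, and with it test performance, but it makes no claim about training loss. The storage constants are exponential in $T$.

The conclusion holds along every sequence of instances and orders, so it applies to random oblivious orders by conditioning. By Section 5.1, SS again emulates every oblivious order with the same batch size, and RS emulates SGD.

### 4.3 SGD with batch size one

Let $\ell(y,\cdot)$ be convex with $\lambda$-Lipschitz derivative $\ell'$, and let $\mathbb E\,\ell'(y,0)^2\le\Lambda$. Fix $\eta>0$ in the stable range $\eta\lambda\operatorname{tr}(\Sigma)/n\le2-1/\Lambda$.

**Corollary 4.** *Run $z\leftarrow z-\frac\eta n\ell'(y_i,x_i^Tz)x_i$ from $z=0$ through $K$ data-independent permutations, with $K$ fixed. Its final iterate can be emulated, in the sense of Theorem 3, in $K$ epochs of SS.*

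## 5 Proof sketches

Together with the lemmas proved in Appendix B, the following arguments are complete.

### 5.1 Proof of Theorem 1

SS has coverage $\min\{n,b(t-s+1)\}$, the largest possible value. Theorem 2 therefore gives (a).

For (b), RS emulates GD by proposing new points only at the start of each epoch. For SGD we use the following lemma.

**Lemma 5.** *An SGD order $(S'_t)$ and an RS order $(S_t)$ can be coupled so that (3) always holds.*

Given its RS order, the emulator draws an SGD order from this coupling and applies Theorem 2.

For (c), emulation is transitive, so it suffices to emulate an SS method. Insert an idle epoch, with no new points and empty batches, after each of its first $K-1$ epochs. If a window meets at most one active epoch, (3) holds because RS has no repetitions within that epoch. Otherwise the window contains a whole idle epoch, so $N(s,t)=n$. Theorem 2 applies. ∎

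### 5.2 Proof of Theorem 2

Consider any method. Let $V_s$ be the span of the vectors $(z,1)$ proposed in rounds $1,\dots,s$, with $V_0=0$. Define the *cards*
$$\Delta_{i,s}=M_i[V_s]-M_i[V_{s-1}],$$
and call $(\Delta_{1,s},\dots,\Delta_{n,s})$ *deck $s$*. A visit to $i$ in round $t$ reveals exactly $\Delta_{i,1},\dots,\Delta_{i,t}$. In particular, $V_s$ is a function of the seed and the earlier decks.

For each $s$, rank the components by their first visit from round $s$ onward. Put unvisited components last and break ties by index. Let $\pi_s(i)$ be the rank of $i$. By the end of round $t$, the cards turned over in deck $s$ are those of ranks $1,\dots,N(s,t)$.

Set $R_0=H$ and $B_0=B$, and define
$$R_s=R_{s-1}-\sum\nolimits_i\Delta_{i,s},\qquad B_s=\max\{0,\ B_{s-1}-\dim(R_{s-1}V_s)\}.$$

**Lemma 6.** *There are exchangeable laws $\kappa(B',R,V)$ on $n$-tuples of matrices, depending on neither the method nor the data law, with the following property. Given $\rho$, $H$ and all earlier decks, deck $s$ has law $\kappa(B_{s-1},R_{s-1},V_s)$.*

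**The identity of the component that draws a card is irrelevant.** Choose a measurable map $\Phi$ such that $\Phi(B',R,V;U)\sim\kappa(B',R,V)$ when $U$ is uniform on $[0,1]$. Take independent uniform $U_s\in[0,1]$ and $\tau_s\in\mathcal S_n$, independent of $(\rho,H)$. Generate a run recursively by
$$C_s=\Phi(B_{s-1},R_{s-1},V_s;U_s),\qquad\Delta_{i,s}=C_s(\tau_s(i)).$$
By Lemma 6, this run has the true joint law with $H$. Since $R_s$ involves only the sums of decks, $C_s$ is determined by $H$, the variables $U$, and $V_1,\dots,V_s$.

Fix $(\rho,H,U)$ and put $\sigma_s=\tau_s\circ\pi_s^{-1}$. Then
$$\text{the }j\text{-th card turned over in deck }s\text{ is }C_s(\sigma_s(j)).\tag{5}$$

We claim that $\tau\mapsto\sigma$ is injective on $\mathcal S_n^T$. Given $\sigma$, the run can be replayed. The cards seen before round $t$ determine $V_t$ and the batch. These determine $C_t$ and the ranks of the newly turned cards, and (5) supplies their values. The replay recovers every $\pi_s$, and hence $\tau_s=\sigma_s\circ\pi_s$.

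An injection of a finite set into itself is a bijection. Thus $\sigma$ is uniform and independent of $(\rho,H,U)$. For every method, therefore, dealing cards by rule (5) with independent uniform $U_s$ and $\sigma_s$ produces the true joint law of $H$ and the transcript.

**The emulator.** The method $\mathcal B$ runs a copy of $\mathcal A$, proposes the points that the copy proposes, and visits $S_t$. It stores the cards of each deck in order of rank. When the copy needs its $j$-th card from deck $s$, $\mathcal B$ hands over the $j$-th stored card. This card is available because $j\le N'(s,t)\le N(s,t)$. The report of a simulated component at $z$ is the sum of its cards multiplied by $(z,1)$.

Deal cards to $\mathcal A$ and to $\mathcal B$ by rule (5), using the same $(\rho,H,U,\sigma)$. By induction on the round, $\mathcal A$ and the copy inside $\mathcal B$ have the same subspaces $V_s$, the same lists $C_s$ and the same reports. Their transcripts coincide, which proves the equality of laws.

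Finally, each card has rank at most $w$, which gives the storage bound in Section 3. ∎

### 5.3 Proof of Theorem 3

The role of cards is now played by orthogonal pieces of the per-sample weights. Orthogonalizing such weights is familiar from [12]. The new step is to move each piece to a different sample.

**A perturbation.** Fix $\gamma>0$, and give each sample independent standard Gaussians $\xi_{i,t}$ and $\zeta_{i,a,t}$. In (4), replace $x_i^Tz_t$ by the margin $m_{i,t}=x_i^Tz_t+\gamma\xi_{i,t}$, and add $\gamma\zeta_{i,a(i),t}$ to the coefficient of each $i\in S'_t$. Write the result as $g_t=X^Tu_t/n$, where $u_t\in\mathbb R^n$ is the vector of *weights*.

With probability tending to one, $\|X\|=O(\sqrt n)$. Induction on $t$ then shows that the iterates move by at most $C(\Lambda,T)\gamma$. So it suffices to emulate the perturbed method with error $o_P(1)$.

A *record* is a tuple $o=(y,(\omega_r),(\zeta_{a,t}))$. Given numbers $\beta_{rs}$, define functions of a record by $h_{a,t}=0$ for $t\notin a$, and
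$$h_{a,t}=\psi_{a,t}\Big(y,\big(\omega_r+\sum\nolimits_{s<r}\beta_{rs}h_{a,s}\big)_{1\le r\le t}\Big)+\gamma\zeta_{a,t}\quad\text{for }t\in a.\tag{6}$$
The $\beta$ terms will describe a sample's influence on its own later margins. Let $\mathcal H_t=\operatorname{span}\{h_{a,s}:a\subseteq[T],\ s\le t\}$. Let $\mu_s=(\pi'_s)^{-1}\circ\pi_s$, which matches samples of equal rank in the two orders.

**The emulator.** It stores $T$ disjoint groups of $\lceil\log n\rceil$ samples from $S_1$ and always gives these samples weight zero. Dropping tildes, round $t$ has four steps.

1. Set $z_t=Z_t(g_1,\dots,g_{t-1})$. Form the records of group $t$ with $\omega_r=m_r$ for $r\le t$. Let $\langle\cdot,\cdot\rangle_t$ be the empirical inner product of functions on these records.

2. Find the numbers $\beta_{ts}$ by solving
$$\sum_{s'<t}\beta_{ts'}\,u_s^Tu_{s'}=u_s^Tm_t-\sum_i\langle h_{a(i),s},\omega_t\rangle_t\qquad(s<t).\tag{7}$$
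Here $u_s^Tm_t=n\,g_s^Tz_t+\gamma u_s^T\xi_t$ requires no access to the data. Define $h_{a,t}$ by (6). Let $\Pi_s$ be the orthogonal projection onto $\mathcal H_s\ominus\mathcal H_{s-1}$ for $\langle\cdot,\cdot\rangle_t$. If a required Gram matrix is singular, use zero coefficients.

3. For $j\in S_t$, update the record $o_j$ with $\omega_{j,r}=m_{j,r}-\sum_{s<r}\beta_{rs}u_{j,s}$ for $r\le t$.

4. Set $g_t=X^Tu_t/n$, where
$$u_{j,t}=\sum_{s\le t}\big(\Pi_sh_{a(\mu_s(j)),t}\big)(o_j).\tag{8}$$

Step 4 respects the order $(S_t)$. The $s$-th term of (8) vanishes unless $\mu_s(j)\in S'_t$. In that case $\pi_s(j)\le N'(s,t)\le N(s,t)$, so $j$ was visited in one of the rounds $s,\dots,t$. The term is a combination of the values $h_{a',s'}(o_j)$ with $s'\le s$, and its coefficients depend on $j$ only through $a(\mu_s(j))$.

Hence, at the first visit to $j$ from round $s$ onward, it suffices to add $h_{a',s'}(o_j)x_j$ to an accumulator labeled $(s,a(\mu_s(j)),a',s')$. There are at most $T^24^T$ accumulators, and $g_t$ is a linear combination of them. The next lemma finishes the proof, by the subsequence criterion for convergence.

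**Lemma 7.** *Every sequence of instances has a subsequence along which the perturbed method and the emulator can be coupled so that their vectors $g_1,\dots,g_T$ differ by $o_P(1)$.* ∎

### 5.4 Proof of Corollary 4

Cut each epoch into $\nu$ consecutive batches of nearly equal size. Consider the iteration that evaluates all gradients of a batch at the iterate from the start of that batch.

**Lemma 8.** *For large fixed $\nu$, with probability tending to one, the final iterates of the two iterations differ by at most $C\nu^{-1/2}$, where $C$ depends only on $K,\eta,\lambda,\Lambda$.*

The batched iteration has the form (4), with a larger $\Lambda$. The SS order, cut at the same places, satisfies (3). Choose $\nu$ large and apply Theorem 3. ∎

## A Counterexamples to the reverse emulations

**Proposition 9.** *Fix $n\ge2$, $b=1$ and $w$. Let $D$ have i.i.d. standard Gaussian entries, with $B=d$ sufficiently large. Some $n$-round RS method is emulated by no $n$-round SGD method, and some $(n+1)$-round SS method is emulated by no $(n+1)$-round RS method. Both target methods propose at most one point per round.*

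*Proof.* RS computes $F(0)$ in $n$ rounds. With positive probability, SGD misses a component $i$. The value $f_i(0)$ is then independent of the transcript and of the other components, and it has a continuous law. So SGD cannot compute $F(0)$ almost surely.

For the second claim, the SS method proposes $0$ and then $z=\nabla f_i(0)$, where $i$ is its first component. After round $n+1$ it knows $F(z)$. As $d\to\infty$, the vectors $X_j^Ty_j$ become orthogonal and of equal length, in relative terms. So the cosine of the angle between $z$ and $\nabla F(0)$ tends to $n^{-1/2}$ in probability.

An RS emulator must output a pair $(z,F(z))$ with the same joint law with $F$. With probability $1-1/n\ge1/2$, it does not revisit its first component $i$. Given such a seed, $M_i-M_i[V_1]$ is independent of $M_i[V_1]$ and the other components, and hence of the transcript. Its quadratic form at any $v\notin V_1$ is a positive multiple of a $\chi^2_{B-\dim V_1}$ variable. A correct value of $F(z)$ therefore forces $(z,1)\in V_1$ almost surely on this event.

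Thus, with probability at least $1/2$, $z$ lies in a subspace of dimension at most $w$ chosen independently of $D$. The direction of $\nabla F(0)$ is uniform, so its squared projection on that subspace has mean at most $w/d$. For large $d$, this contradicts the limiting cosine $n^{-1/2}$. ∎

## B Proofs of technical lemmas

### B.1 Proof of Lemma 5

We use the recency stack from the theory of caching [11]. For each order, keep a list of the components, and move each visited batch to the front by a fixed rule. Just before round $t$, the components visited in rounds $s,\dots,t-1$ occupy the first $N(s,t-1)$ positions. If batch $t$ occupies the set of positions $J_t$, then
$$N(s,t)=\big|[N(s,t-1)]\cup J_t\big|,\qquad N(s,s-1)=0.$$

Given the past, the SGD positions $J'_t$ form a uniform $b$-subset of $[n]$. If RS has already visited $j$ components in the current epoch, its positions $J_t$ form a uniform $b$-subset of $[n]\setminus[j]$.

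In each round, draw a fresh uniform ordering of $[n]$. Let $J'_t$ be its first $b$ entries, and let $J_t$ be its first $b$ entries that exceed $j$. Both have the required laws, and $J'_t\setminus[j]\subseteq J_t$. For every $c$,
$$|[c]\cup J'_t|\le|[c]\cup J_t|.$$
Indeed, the right side equals $c+b$ when $c\le j$, and the inclusion gives the claim when $c>j$. Both sides are nondecreasing in $c$, so (3) follows by induction on $t$. ∎

### B.2 Proof of Lemma 6

Let $R\succeq0$ have rank at most $nB'$. Choose $A_0$ with $nB'$ rows and $A_0^TA_0=R$. Let $A=OA_0$ with $O$ Haar orthogonal, and split $A$ into blocks $A_1,\dots,A_n$ of $B'$ rows. Write $\mathcal L(B',R)$ for the law of $(A_i^TA_i)_i$. It does not depend on $A_0$, because any two choices differ by a left orthogonal factor.

Define $\kappa(B',R,V)$ as the law of $\big((A_i^TA_i)[V]\big)_i$. It is exchangeable, since permuting blocks is an orthogonal map.

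Let $\mathcal G_s$ be generated by $\rho$, $H$ and decks $1,\dots,s$. We prove by induction that
$$\big(M_i-M_i[V_s]\big)_i\sim\mathcal L(B_s,R_s)\quad\text{given }\mathcal G_s.\tag{9}$$
For $s=0$, this follows from (R).

Assume (9) for $s-1$ and condition on $\mathcal G_{s-1}$, which fixes $V_s$. Realize the remainders as $A_i^TA_i$, with $A$ constructed as above from $(B_{s-1},R_{s-1})$. Then $A_iV_{s-1}=0$.

Write $M_i[V_{s-1}]=G_i^TG_i$ with $G_i$ of full row rank. By the definition of $M_i[V_{s-1}]$, the matrix $G_i$ maps $V_{s-1}$ onto its whole codomain. The stack of $G_i$ and $A_i$ has Gram matrix $M_i$, and it maps $V_s$ onto the direct sum of that codomain and $E_i:=A_iV_s$. Therefore
$$\Delta_{i,s}=A_i^TP_{E_i}A_i,\qquad M_i-M_i[V_s]=A_i^TP_{E_i^\perp}A_i.$$
The first identity gives the law of deck $s$ stated in the lemma.

It remains to establish (9) for $s$. The subspace $AV_s$ is uniformly distributed, with dimension $\dim(R_{s-1}V_s)$. Its projection on each block almost surely has the largest possible dimension. Hence every $E_i^\perp$ has dimension $B_s$.

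Condition on the restriction of $A$ to $V_s$. By Haar invariance, the conditional law of $A$ is invariant under all orthogonal maps that fix $\bigoplus_iE_i$ pointwise. These maps preserve $(P_{E_i}A_i)_i$, so the invariance persists after conditioning on these matrices as well. This conditioning determines deck $s$.

In orthonormal bases of the spaces $E_i^\perp$, the stack of the matrices $P_{E_i^\perp}A_i$ has $nB_s$ rows, a conditional law invariant under left orthogonal maps, and Gram matrix $R_s$. Its block Gram matrices therefore have law $\mathcal L(B_s,R_s)$. ∎

### B.3 Proof of Lemma 7

**Whitening.** In either run, write $X=G\Sigma^{1/2}$. Let $W=[G,\xi]$, a standard Gaussian $n\times(d+T)$ matrix. For the emulator, treat the stored groups as outside randomness and replace their rows in $W$ by independent dummy rows. This changes nothing, because their weights are zero. The label noise and the variables $\zeta$ are also outside randomness.

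Let $v_{1-k},\dots,v_0$ be the columns of $\Sigma^{1/2}\Theta$, padded with $T$ zeros. They are orthonormal. For $1\le t\le T$, let $v_t=(\Sigma^{1/2}z_t,\gamma e_t)$ and $\bar g_t=W^Tu_t/n$. Then
$$m_t=Wv_t,\qquad g_t=[\Sigma^{1/2},0]\,\bar g_t.$$
In both runs, $v_t$ is the same Lipschitz function of $\bar g_1,\dots,\bar g_{t-1}$, and it lies at distance at least $\gamma$ from the span of its predecessors. The vector $u_t$ depends only on outside randomness, on $Wv_r$ for $r\le t$, and on $\bar g_s$ for $s<t$.

**Gaussian conditioning.** We use the technique of [4, 2], in a form close to [10]. Let $\hat v_r,\hat u_s$ be the Gram–Schmidt bases of these sequences, completed arbitrarily in case of linear dependence. Let $\mathcal V_t,\mathcal U_t$ be their spans up to index $t$, with $\mathcal U_t=0$ for $t\le0$.

Given the past, the compression of $W$ to the orthogonal complements of the current spans is standard Gaussian. This follows by induction, since each new product reveals one row or column of that compression. Completing each revealed vector by independent noise gives independent standard Gaussians $p_r\in\mathbb R^n$ and $q_s\in\mathbb R^{d+T}$, independent of the outside randomness, such that
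$$W\hat v_t=P_{\mathcal U_{t-1}^\perp}p_t+\sum_{s<t}(q_s^T\hat v_t)\hat u_s,\qquad W^T\hat u_t=P_{\mathcal V_t^\perp}q_t+\sum_{r\le t}(p_r^T\hat u_t)\hat v_r.$$
The norms of $P_{\mathcal U_{t-1}}p_t$ and $P_{\mathcal V_t}q_t$ are $O_P(1)$. Taking linear combinations gives
$$m_t=\sum_{r\le t}(\hat v_r^Tv_t)\,p_r+\sum_{s<t}(q_s^Tv_t)\,\hat u_s+O_P(\|v_t\|),\tag{10}$$
$$\bar g_t=\sum_{s\le t}\frac{\hat u_s^Tu_t}{\sqrt n}\,\frac{q_s}{\sqrt n}+\sum_{r\le t}\frac{p_r^Tu_t}{n}\,\hat v_r+O_P(\|u_t\|/n).\tag{11}$$
Couple the two runs so that they share $q_1,\dots,q_T$. Pass to a subsequence on which the frequency of each history $a$ converges to some $\alpha_a$.

**Limiting objects.** Call a vector *regular* if it is a function of $(q_1,\dots,q_T)/\sqrt n$, common to both runs, whose Lipschitz constant and value at zero are bounded uniformly in $n$. Since $d\le\Lambda n$, regular vectors have bounded second moments. By the Gaussian Poincaré inequality, the inner product of two regular vectors has variance $O(1/n)$. It therefore converges in probability to a constant along a further subsequence.

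The induction below constructs constants $c_{rt}$ and $\beta^*_{ts}$, common to both runs. Put $\omega^*_t=\sum_{r\le t}c_{rt}p_r$. Since $\Theta^Tx_i=(p_{r,i})_{r\le0}$, the ideal records $o^*_i=(y_i,\omega^*_i,\zeta_i)$, together with the coordinates $p_{r,i}$, are i.i.d. Their law depends on neither $n$ nor the run. Write $\langle\cdot,\cdot\rangle$ for its $L^2$ inner product.

Define $h^*_{a,t}$ and $\Pi^*_s$ using $\beta^*$ and this inner product. The functions $h^*_{a,t}$ with $t\in a$ are linearly independent. Indeed, in a nontrivial combination, a term with the largest $t$ contributes a multiple of $\zeta_{a,t}$ that is independent of everything else.

The *ideal weights* of the original run and of the emulator are, respectively,
$$u^*_{i,t}=h^*_{a(i),t}(o^*_i)\qquad\text{and}\qquad u^*_{j,t}=\sum_{s\le t}\big(\Pi^*_sh^*_{a(\mu_s(j)),t}\big)(o^*_j).$$
The projections $\Pi^*_s$ have orthogonal ranges, and each $\mu_s$ is a bijection. So the emulator's ideal weights satisfy
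$$\sum_j\mathbb E\,u^*_{j,t}u^*_{j,t'}=\sum_s\sum_i\langle\Pi^*_sh^*_{a(i),t},\Pi^*_sh^*_{a(i),t'}\rangle=\sum_i\langle h^*_{a(i),t},h^*_{a(i),t'}\rangle,$$
$$\sum_j\mathbb E\,u^*_{j,t}p_{r,j}=\sum_s\sum_i\langle\Pi^*_sh^*_{a(i),t},p_r\rangle=\sum_i\langle h^*_{a(i),t},p_r\rangle.$$
The right sides are the corresponding moments in the original run. Only finitely many square-integrable functions occur. The weak law of large numbers thus gives, in both runs,
$$\frac{u_t^{*T}u^*_{t'}}n\to\Gamma_{tt'}:=\sum_a\alpha_a\langle h^*_{a,t},h^*_{a,t'}\rangle,\qquad\frac{p_r^Tu^*_t}n\to\sum_a\alpha_a\langle h^*_{a,t},p_r\rangle.\tag{12}$$
Moreover $\Gamma\succ0$, because each $u^*_t$ in the original run contains fresh noise of variance $\gamma^2$ on at least $n/\Lambda$ coordinates.

**Induction.** We prove the following for each $t$, in both runs:

1. $m_t=\omega^*_t+\sum_{s<t}\beta^*_{ts}u_s+o_P(\sqrt n)$, and the emulator's $\beta_{ts}$ tends to $\beta^*_{ts}$ in probability.
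2. $u_t=u^*_t+o_P(\sqrt n)$.
3. $\bar g_t$ is within $o_P(1)$ of a regular vector, the same one in both runs.

Assume these statements for earlier rounds. Then $v_{1-k},\dots,v_t$ are within $o_P(1)$ of regular vectors. Along a subsequence, their Gram matrix and the numbers $q_s^Tv_t/\sqrt n$ converge to constants common to both runs.

The limiting Gram matrix is positive definite because $\gamma>0$. Hence $\hat v_r^Tv_t$ converges to a constant $c_{rt}$, and each $\hat v_r$ is within $o_P(1)$ of a regular vector. By (12), each $\sqrt n\,\hat u_s$ with $s<t$ is, up to $o_P(\sqrt n)$, a combination of $u_1,\dots,u_s$ with coefficients determined by $\Gamma$. Substitution in (10) gives the expansion in statement 1 and defines $\beta^*_{ts}$.

For records with the same $y$ and $\zeta$, and for bounded $\beta$, induction in (6) gives
$$|h_{a,s}(o)-h^*_{a,s}(o^*)|\le C\Big(\|\omega-\omega^*\|+\|\beta-\beta^*\|\sum_{r<s}|h^*_{a,r}(o^*)|\Big),\tag{13}$$
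where only entries up to round $s$ are involved.

The stored group $t$ is independent of $v_1,\dots,v_t$. Its whitened rows therefore have i.i.d. standard Gaussian coordinates in the basis $(\hat v_r)_{r\le t}$. Since $\hat v_r^Tv_s\to c_{rs}$, its records differ from i.i.d. ideal records by $o_P(1)$ in empirical mean square, and their labels agree exactly. By (13) and the law of large numbers,
$$\langle h_{a,s},\omega_t\rangle_t\to\langle h^*_{a,s},\omega^*_t\rangle\qquad(s<t).$$
Multiply the expansion in statement 1 by $u_s^T/n$, apply (12), and compare with (7). Since $\Gamma\succ0$, we obtain $\beta_{ts}\to\beta^*_{ts}$. This proves statement 1.

In the original run, statement 2 follows from statement 1 and the Lipschitz property of $\psi_{a,t}$.

In the emulator, statement 1 shows that the corrected margins of step 3 equal $\omega^*_r+o_P(\sqrt n)$ for $r\le t$. By (13), the values of the functions $h$ agree with their ideal values up to $o_P(\sqrt n)$ in Euclidean norm. By (13) again, their empirical Gram matrix on group $t$ converges to its nonsingular limit. So the coefficients in (8) converge to the ideal ones. Setting $O(\log n)$ weights to zero costs $o_P(\sqrt n)$. This proves statement 2.

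Finally, statement 2 and (12) show that the coefficients in (11) converge to the same constants in both runs. The vectors they multiply are within $o_P(1)$ of common regular vectors. This proves statement 3, and hence the lemma. ∎

### B.4 Proof of Lemma 8

All bounds below hold with probability tending to one. Fix an epoch and list the rows of $X$ in its order. Let $L$ be the strictly lower triangular part of $XX^T/n$, and let $\bar L$ be $L$ with its within-batch entries removed. We first show that
$$\|L-\bar L\|\le C\nu^{-1/2},\qquad\|L\|\le C.\tag{14}$$

Bisect each batch recursively. At depth $j$, this produces blocks $X_IX_J^T/n$ with $I\cap J=\emptyset$ and $|I|,|J|\le h_j=\lceil n/(\nu2^j)\rceil$. Blocks of the same depth occupy disjoint rows and columns, and all the blocks together make up $L-\bar L$.

Write $X_I=G_I\Sigma^{1/2}$ and condition on $X_J$. Then $\|X_IX_J^T\|$ is at most $\|\Sigma^{1/2}X_J^T\|$ times the norm of a standard Gaussian matrix of size at most $h_j\times h_j$. Use $\|X\|\le C\sqrt n$, the Gaussian norm bound, and a union bound over the at most $n$ blocks. Every block of depth $j$ then has norm at most $C(\sqrt{h_j}+\sqrt{\log n})/\sqrt n$. Summing over the $O(\log n)$ depths proves the first bound in (14). The second is the case $\nu=1$.

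Let $z,\bar z$ be the iterates at the start of the epoch. The vectors of loss derivatives used during the epoch satisfy, coordinatewise,
$$u=\ell'(y,Xz-\eta Lu),\qquad\bar u=\ell'(y,X\bar z-\eta\bar L\bar u).$$
Put $\delta=u-\bar u$. Since $\ell'$ is nondecreasing and $\lambda$-Lipschitz,
$$\|\delta\|^2/\lambda\le\delta^T\big(X(z-\bar z)-\eta L\delta-\eta(L-\bar L)\bar u\big).$$
Because $XX^T\succeq0$, we have $-\delta^TL\delta\le\|\delta\|^2\max_i\|x_i\|^2/(2n)$. Also $\max_i\|x_i\|^2=\operatorname{tr}\Sigma+o_P(n)$. The step-size condition therefore yields
$$\|\delta\|\le C\big(\sqrt n\,\|z-\bar z\|+\nu^{-1/2}\|\bar u\|\big).$$

The same argument, comparing $u$ with $\ell'(y,0)$ and using $\|L\|\le C$, gives $\|u\|\le C\sqrt n\,(1+\|z\|)$. For large $\nu$, substitute $\|\bar u\|\le\|u\|+\|\delta\|$ above and absorb the last term.

The epoch ends at $z^+=z-\eta X^Tu/n$ and $\bar z^+=\bar z-\eta X^T\bar u/n$. Hence
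$$\|z^+\|\le C(1+\|z\|),\qquad\|z^+-\bar z^+\|\le C\|z-\bar z\|+C\nu^{-1/2}(1+\|z\|).$$
Induction over the $K$ epochs completes the proof. ∎
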